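# Lower Bounds for Active Learning of LAV and GLAV Schema Mappings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAV schema mappings can be learned in polynomial time from equivalence queries and labeling queries, which return universal solutions. Ten Cate, Kolaitis, Qian, and Tan asked whether such results extend to LAV and GLAV mappings. We prove three lower bounds, each for learners whose hypotheses are arbitrary GLAV mappings.

First, GLAV mappings over fixed schemas are not efficiently exactly learnable. This is unconditional. For goals with $n$ atoms, a learner that pays for its oracle calls, its hypotheses, and the facts it reads must spend $2^{\Omega(n^{1/4})}$, although its counterexamples have small core solutions.

Second, we study *tagged* mappings, whose constraints attach an anonymous structure to one source value and whose core solutions are always small. When labels are cores and the schemas are part of the input, tagged LAV mappings are learnable in randomized polynomial time if and only if Graph Isomorphism is in BPP.

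Third, when labels may be arbitrary universal solutions of polynomial size, this class is not efficiently learnable if one-way functions exist. The last two results cover both exact learning and PAC learning with labeling queries. They also hold for tagged GLAV mappings over suitable fixed schemas.

**KEYWORDS:** LAV and GLAV schema mappings, active learning, cores, graph isomorphism

## 1 INTRODUCTION

A schema mapping describes how data stored under a source schema is to be represented under a target schema. When the mapping is buried in a program, one may try to recover it by running the program on chosen inputs. Ten Cate, Dalmau, and Kolaitis [8] studied this task in Angluin's model [2] and gave a polynomial-time learner for GAV (global-as-view) mappings. Ten Cate, Kolaitis, Qian, and Tan [10] developed that result into GAVLearn, an Occam algorithm that works from data examples and a black box.

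The concluding section of [10] asks whether LAV (local-as-view) and GLAV mappings are exactly learnable with labeling and equivalence queries, and whether they have good active learning algorithms. We study these questions under the notion of efficiency adopted there, namely polynomial time. Hardness of evaluating a mapping does not settle them, since evaluation is already NP-hard for GAV mappings.

GAVLearn relies on two properties of its black box. The answers are small enough to read, and it is easy to tell whether something seen in one answer is present in another. We show that existential quantifiers can destroy each property in a way that no learner can avoid.

**Reading the answers.** We add two known GLAV constraints to an unknown GAV mapping. One generates exponentially many facts, and the other makes those facts redundant on certain source instances. The redundancy occurs often enough to supply a small counterexample to any hypothesis of subexponential size. However, a query with a small answer almost never reveals anything. This gives an unconditional exponential lower bound for GLAV mappings (Theorem 2). For core labels, it persists under indexed access to the answers (Proposition 6).

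**Comparing the answers.** Tagged mappings have small cores, so reading is no obstacle. Nevertheless, learning them from core labels is possible in randomized polynomial time exactly when Graph Isomorphism (GI) is in BPP (Theorem 9). In particular, an efficient learner for LAV mappings, with the schemas part of the input, would put GI in BPP. The reduction builds two cores, one strictly below the other in the homomorphism order, that cannot be told apart without distinguishing two given graphs. If the black box may return universal solutions that are not cores, one-way functions suffice for hardness (Theorem 10).

## 2 PRELIMINARIES AND EARLIER WORK

**Instances and homomorphisms.** A *structure* is a finite set of facts over relations of positive arity. Source instances contain constants, and target instances may also contain nulls. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$, and call $X,Y$ *equivalent* if also $Y\to X$. Homomorphisms between target instances must fix constants. A *core* is a structure all of whose endomorphisms are bijective. Every structure is equivalent to a core, which is a retract of it and is unique up to isomorphism.

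**Schema mappings.** A *GLAV constraint* is a constant-free sentence $\forall\mathbf x(\varphi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y))$. Its *body* $\varphi$ is a conjunction of source atoms and its *head* $\psi$ is a conjunction of target atoms. It is *GAV* if the head is one atom without existential variables. It is *LAV* if the body is one atom, in which variables may repeat. A *mapping* is a finite set of constraints.

**Universal solutions.** A *trigger* in $I$ is a constraint together with a homomorphism from its body to $I$. The instance $\mathrm{chase}_{\mathcal M}(I)$ contains, for each trigger, a copy of the head with fresh nulls. We call this copy a *block*. The universal solutions for $I$ are the target instances equivalent to the chase [11], and the smallest is its core [12]. Two mappings *agree on* $I$ if their chases are equivalent. They are logically equivalent exactly when they agree on every $I$.

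**Oracles.** Let $\mathcal G$ be the goal mapping. An *equivalence query* submits a GLAV mapping $\mathcal H$. The answer is "yes" or a *counterexample*, that is, a source instance on which $\mathcal H$ and $\mathcal G$ disagree. A *labeling query* submits a source instance and receives a universal solution, its *label*. We distinguish *core labels*, *chase labels*, and *arbitrary labels*. For GAV mappings, the first two coincide with the labels of [10].

The *teacher*, who answers the queries, chooses the counterexamples, the names of nulls, and the order of facts. A learner must succeed with every teacher.

**Learning models.** A learner receives the schemas and a bound $n$ on the size of the goal, schemas included. It may be randomized. An oracle call takes one step and places the answer on a tape.

An *efficient exact learner* outputs a mapping equivalent to the goal with probability at least $2/3$. At every moment, its running time is at most $p(n,m)$ for a fixed polynomial $p$. Here $m$ is the largest size of a counterexample received so far, together with its core label. This is the definition of [3, 10], relaxed in the learner's favor.

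An *efficient PAC learner* has labeling queries and labeled examples from an unknown distribution. With probability at least $1-\delta$, it outputs a GLAV mapping that disagrees with the goal with probability at most $\epsilon$. Its time is polynomial in $n$, $1/\epsilon$, $1/\delta$, and the size of the examples.

### 2.1 Earlier Work on Learning Schema Mappings

**Theorem 1.** [8] *Over fixed schemas, GAV mappings are efficiently exactly learnable with labeling and equivalence queries.*

GAVLearn [10] fits a set of examples with a mapping no larger than the goal, but does not run in polynomial time. Ten Cate, Funk, Jung, and Lutz [9] later proved that unions of conjunctive queries, and hence GAV mappings, are efficiently PAC learnable with membership queries.

Ten Cate and Dalmau [7] showed that c-acyclic LAV mappings over fixed schemas are efficiently learnable with membership queries. Over a fixed source schema, labeling queries trivially suffice for all LAV mappings: submit one fact for each relation and each pattern of equalities (cf. [1]). The question for LAV mappings thus concerns source schemas that are part of the input. We know of no earlier hardness result for LAV or GLAV mappings when both labeling and equivalence queries are available.

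## 3 AN UNCONDITIONAL LOWER BOUND FOR GLAV MAPPINGS

The *cost* of a run is the number of oracle calls, plus the number of facts read from labels, plus the number of atoms in hypotheses. Labels are read from the front. The final output counts as an equivalence query. Computation is free, and so is the size of a labeling query.

**Theorem 2.** *There are fixed schemas of arity at most two and, for every even $s\ge2$, a family of GLAV mappings with $O(s^4)$ atoms for which the following holds, with either core labels or chase labels. For every randomized learner there are a goal in the family and a teacher such that, with probability at least $3/4$, as long as the cost is at most $Q=2^s/(100s)$:*

1. *the learner proposes no mapping equivalent to the goal; and*
2. *every counterexample, together with its core label, has $O(s^4)$ facts.*

*Consequently, GLAV mappings over these schemas are not efficiently exactly learnable.*

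**The construction.** The source schema has binary relations $E,B$ and a unary relation $P$. The target schema has binary relations $F,C,V$ and unary relations $P',T$. Put $N=s^2$, $h=N-s+1$, and $d=h-N/2$. Let
$$\varphi=\bigwedge_{i<2N}E(x_i,x_{i+1})\ \wedge\ B(u_0,u_1)\wedge B(u_1,u_0).$$

The set $\Sigma_0$ consists of $P(x)\to P'(x)$ and two further constraints. In their heads, all variables that do not occur in the body are existential.

The *flood* constraint has body $\varphi\wedge\bigwedge_{j\le s}B(w_j,w'_j)$. Its head consists of:

- an $F$-path $l_0,l_1,\dots,l_{2N+s}$, with $V(l_i,x_i)$ for $i\in[2N]$ and $V(l_{2N+j},w_j)$ for $j\in[s]$;
- a $C$-path $l_0,q_1,\dots,q_h$, with $V(q_j,y_j)$ and $P'(y_j)$ for $j\in[h]$.

The *drain* constraint has body $\varphi$. Its head consists of:

- an $F$-path $l_0,l_1,\dots,l_{2N},l$, with $V(l_i,x_i)$ for $i\in[2N]$, and the atoms $F(l,l)$, $V(l,u_0)$, $V(l,u_1)$;
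- the atoms $C(l_0,p_i)$ for $i\in[2N+d]$, and $C(p_i,p_j)$ whenever $i<j\le N$ or $N<i<j$;
- the atoms $V(p_i,x_i)$ for $i\le2N$, the atoms $V(p_i,y)$ for $i>2N$, and $P'(y)$.

Let $\sigma$ be a partition of $[N]$ into $s$ classes of size $s$. The goal $\mathcal G_\sigma$ consists of $\Sigma_0$ and the GAV constraints
$$\begin{aligned}
B(x,x)&\to T(x),\\
\varphi\wedge P(x_i)\wedge P(x_{N+i})&\to T(u_0)&&\text{for } i\in[N],\\
\varphi\wedge\textstyle\bigwedge_{i\in A}P(x_i)&\to T(u_0)&&\text{for } A\in\sigma.
\end{aligned}$$
It has $O(N^2)$ atoms, and only the last $s$ constraints depend on $\sigma$.

**Terminology.** A *pair* in a source instance $K$ is a tuple $(d_0,d_1)$ with $B(d_0,d_1)$ and $B(d_1,d_0)$. It is *proper* if $d_0\ne d_1$. A *track* is an $E$-walk $(c_1,\dots,c_{2N})$. With a track we associate
$$\mathrm{on}=\{i\in[N]:P(c_i)\},\qquad \mathrm{off}=\{i\in[N]:P(c_{N+i})\}.$$
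A track is:

- *decisive* if $|\mathrm{on}|\ge h$ or $\mathrm{on}\cap\mathrm{off}\neq\emptyset$;
- *light* if it is not decisive and $|\mathrm{off}|\ge N/2$;
- *open* otherwise.

A track *fires* if $\mathrm{on}$ meets $\mathrm{off}$ or contains a class of $\sigma$. The label of $K$ contains $T(c)$ for each loop $B(c,c)$. If some track fires, it also contains $T(d_0)$ for every pair $(d_0,d_1)$. It has no other $T$-facts. The *default* $T$-facts are defined in the same way, with "is decisive" in place of "fires". They do not depend on $\sigma$.

Finally, a *hub* of a target instance is a value with both an outgoing $F$-fact and an outgoing $C$-fact.

**Proof of Theorem 2.** Choose $\sigma$ uniformly at random. We use three claims, proved in the Appendix. In the first two, $J_0$ is any universal solution for $K$ with respect to $\Sigma_0$, and $L$ is its number of hubs.

**Claim 3.** *(a) If $K$ has a pair, then $L$ is at least the number of tracks. If $K$ has a proper pair and an open track, then $L\ge2^s$.*

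*(b) Suppose the only $B$-facts of $K$ are $B(d_0,d_1)$ and $B(d_1,d_0)$. Suppose also that $K$ has exactly one track, and that it satisfies $|\mathrm{on}|\ge h$ or $|\mathrm{off}|\ge N/2$. Then the core label of $K$ has $O(|K|+N^2)$ facts.*

**Claim 4.** *A light track fires with probability at most $s2^{-s}$. The $T$-facts for $K$ differ from the default with probability at most $Ls2^{-s}$.*

**Claim 5.** *For every GLAV mapping $\mathcal H$ with fewer than $2^{s-1}$ atoms, there is an instance $K_{\mathcal H}$, independent of $\sigma$, that has $O(N)$ facts and satisfies the hypotheses of Claim 3(b). It is a counterexample to $\mathcal H$ with probability at least $1-s2^{-s}$.*

Claim 5 adapts Angluin's method of approximate fingerprints [3].

The teacher labels $K$ by listing $J_0$ and then the $T$-facts. For $J_0$ it uses the core or the chase for $\Sigma_0$, as required, laid out independently of $\sigma$. It answers an equivalence query $\mathcal H$ with $K_{\mathcal H}$ whenever this is a counterexample, and in any correct way otherwise.

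Fix the learner's coins. Consider the *ideal run*, in which all labels carry the default $T$-facts and every hypothesis $\mathcal H$ receives $K_{\mathcal H}$. Stop this run when its cost would exceed $Q$. It is well defined because $Q<2^{s-1}$, and it does not depend on $\sigma$.

Within cost $Q$, the real run can depart from the ideal one in only two ways. Either some $K_{\mathcal H}$ is not a counterexample, or the learner reads some $J_0$ to its end and the $T$-facts that follow differ from the default. Reading $J_0$ costs at least $L$. By Claims 4 and 5, the probability of a departure is at most $Qs2^{-s}\le1/4$.

Averaging over the coins, some fixed $\sigma$ has departure probability at most $1/4$. Without a departure, both assertions hold. An efficient learner would then have halted with a correct output within $\mathrm{poly}(s)$ cost with positive probability, which is impossible for large $s$. □

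This proof places the informative facts at the end of the label, in a relation of their own. Neither feature is essential. Say that the learner has *indexed access* if it is told the number of rows of each relation of a label and pays one unit per *probe*. A probe returns either a specified row of a specified relation, or all facts containing a specified value.

**Proposition 6.** *For core labels, Theorem 2 also holds under indexed access, with a modified family of goals.*

The proof is in the Appendix.

## 4 LOWER BOUNDS WITH SMALL LABELS

**Definition 7.** *A constraint is* tagged *if its body has a variable $x$ such that every head atom has the form $T(x,y_1,\dots,y_r)$, with $r\ge1$ and all $y_i$ existential. A mapping is tagged if all its constraints are.*

**Example 8.** The LAV constraint $\mathrm{Emp}(x,z)\to\exists y_1y_2\,(\mathrm{Office}(x,y_1)\wedge\mathrm{Phone}(x,y_1,y_2))$ is tagged. □

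For a structure $X$, let $X[x]$ be the head obtained by making the values of $X$ existential variables and inserting $x$ as the first argument of every fact. For a target instance $J$ and a constant $c$, let $J^c=\{T(\mathbf y):T(c,\mathbf y)\in J\}$.

Under a tagged mapping, the parts $J^c$ of the chase have disjoint nulls, and endomorphisms preserve each part. The core is therefore computed part by part. For a goal of size $n$, the core label of $K$ has at most $n$ facts per value of $K$.

**Theorem 9.** *Consider tagged LAV mappings with the schemas part of the input. With core labels, the following are equivalent:*

1. *GI is in BPP;*
2. *the class has an efficient exact learner;*
3. *the class has an efficient PAC learner with labeling queries.*

*The same holds for tagged GLAV mappings over suitable fixed schemas.*

**Theorem 10.** *Suppose one-way functions exist, and labels may be arbitrary universal solutions of size polynomial in the sizes of the query and the goal. Then tagged LAV mappings, with the schemas part of the input, have neither an efficient exact learner nor an efficient PAC learner with labeling queries. The same holds for tagged GLAV mappings over suitable fixed schemas.*

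Hypotheses may be arbitrary GLAV mappings, so the lower bounds pass to larger classes of goals, including all LAV mappings. They also apply to polynomial-time Occam algorithms with labeling queries, since these yield PAC learners [6].

### 4.1 Hiding a Parity Function

We encode a vector $a\in\{0,1\}^N$ by a connected instance $D_a$ with *root* $0$. We encode a partial assignment $b$ by a body $\beta_b(x_0)$. There are two encodings, one for each class.

- **Row encoding (LAV).** There is one source relation $R$, of arity $3N+1$. The instance $D_a$ is one fact, consisting of the root followed by the triples $(i,0),(i,1),(i,a_i)$ for $i\in[N]$. The atom $\beta_b$ consists of $x_0$ followed by triples $z_i^0,z_i^1,v_i$, with $v_i$ replaced by $z_i^{b_i}$ whenever $b_i$ is defined.
- **Path encoding (fixed schema).** Here $D_a=\{A(0)\}\cup\{E(i-1,i),P_{a_i}(i):i\in[N]\}$, and
$$\beta_b=A(x_0)\wedge\bigwedge_{i\in[N]}E(x_{i-1},x_i)\wedge\bigwedge_{i\in\mathrm{dom}(b)}P_{b_i}(x_i).$$

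In both encodings, $\beta_b(c)$ holds in $D_a$ exactly when $c$ is the root and $a$ extends $b$. The query $\beta_b$ is acyclic, so it can be evaluated on any instance in polynomial time.

A *gap* is a pair $(\mathrm{Lo},\mathrm{Hi})$ of nonempty structures such that $\mathrm{Hi}$ is connected, $\mathrm{Lo}\to\mathrm{Hi}$, and $\mathrm{Hi}\not\to\mathrm{Lo}$. Let $k=\lfloor\log_2N\rfloor$. For a $k$-element set $S\subseteq[N]$, the goal $\mathcal G_S$ consists of
$$\beta_\emptyset(x_0)\to\mathrm{Lo}[x_0]\quad\text{and}\quad\beta_b(x_0)\to\mathrm{Hi}[x_0]\ \text{ for all } b\in\{0,1\}^S\text{ of odd parity}.$$
It has at most $N/2+1$ constraints.

A value of a source instance is *high* if it satisfies one of the bodies $\beta_b$ with $b$ odd. It is *low* if it satisfies $\beta_\emptyset$ and is not high. We obtain a universal solution by attaching, on fresh nulls, any structure equivalent to $\mathrm{Hi}$ to each high value and any structure equivalent to $\mathrm{Lo}$ to each low value. If the attached structures are cores, this solution is the core.

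A *batch* is the disjoint union $\Omega\sqcup D_{a^1}\sqcup\dots\sqcup D_{a^{N^2}}$, where the $a^j$ are independent and uniform. Here $\Omega$ consists of all source facts on a single value $o$.

For a GLAV constraint $\rho$ and a body variable $x$, define
$$\mathrm{cube}(\rho,x)=\{a:\text{the component of $x$ in the body maps to $D_a$ with $x\mapsto0$}\}.$$
This set is empty or is a subcube, whose fixed coordinates can be computed in polynomial time. Indeed, in the path encoding the position of every variable is forced, and each $P_0$- or $P_1$-atom is unsatisfiable or fixes one bit. In the row encoding all atoms map to the single fact, and an equality between two columns is always true, is always false, or fixes one bit.

We say that $\mathcal H$ *exposes* $S$ if one of its nonempty cubes fixes all coordinates in $S$ and at most $\sqrt N$ coordinates in total.

**Lemma 11.** *Let $N\ge16$, and let $\mathcal H$ be a GLAV mapping with at most $2^{\sqrt N}/4$ pairs $(\rho,x)$. If $\mathcal H$ does not expose $S$, then it agrees with $\mathcal G_S$ on a random batch with probability at most $e^{-N}$.*

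**Proof.** Let $\mathrm{head}(\rho,x)$ be the structure of all $T(\mathbf y)$ such that $T(x',\mathbf y)$ is a head atom of $\rho$ and $x'$ lies in the body component of $x$. Let $Z$ be the union of the sets $\mathrm{cube}(\rho,x)$ for which $\mathrm{Hi}\to\mathrm{head}(\rho,x)$. Let $O$ be the set of vectors with odd parity on $S$.

Suppose the two mappings agree on a batch $I$, and let $c_j$ be the root of its $j$-th member. We show that $a^j\in Z$ if and only if $a^j\in O$. Put $J=\mathrm{chase}_{\mathcal G_S}(I)$ and $J'=\mathrm{chase}_{\mathcal H}(I)$. Since $J'\to J$, the following hold in $J'$:

(i) constants occur only in first positions, and they are roots or $o$;

(ii) two facts that share a null and begin with constants begin with the same constant.

Assume $a^j\in O$. Then $\mathrm{Hi}[c_j]$ holds in $J'$. By (i) and the connectivity of $\mathrm{Hi}$, its image lies in the block of one trigger, say of $\rho$. Choose a head atom for each fact of the image. The first variable of each chosen atom is a body variable sent to $c_j$.

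If two chosen atoms share an existential variable, their first variables lie in the same body component. Otherwise we could redirect one of the two components to $o$ and obtain a trigger violating (ii). By connectivity, all these first variables lie in one component. For any one of them, $x$, we have $\mathrm{Hi}\to\mathrm{head}(\rho,x)$ and $a^j\in\mathrm{cube}(\rho,x)$. Thus $a^j\in Z$.

Conversely, let $(\rho,x)$ witness $a^j\in Z$. Map the component of $x$ into the $j$-th member with $x\mapsto c_j$, and map all other components to $o$. By (i), every variable of this component that occurs in the head is sent to $c_j$. Hence $\mathrm{Hi}\to\mathrm{head}(\rho,x)\to J^{c_j}$. So $c_j$ is high and $a^j\in O$.

It remains to compare $Z$ with $O$ under the uniform measure $\mu$. The cubes fixing more than $\sqrt N$ coordinates have total measure at most $1/4$. Every other nonempty cube leaves some $i\in S$ free. Let $Z_i$ be the union of the cubes of $Z$ that leave $i$ free. Flipping bit $i$ shows that
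$$\mu(Z_i\cap O)=\mu(Z_i\setminus O)\le\mu(Z\setminus O).$$
Therefore
$$\tfrac12=\mu(O)\le\mu(O\setminus Z)+\tfrac14+k\,\mu(Z\setminus O),$$
so $\mu(Z\triangle O)\ge1/(4k)$. The probability that all $N^2$ vectors avoid $Z\triangle O$ is at most $e^{-N^2/(4k)}\le e^{-N}$. □

The lemma allows us to answer equivalence queries without evaluating the hypothesis, which would be NP-hard.

**The experiment.** Fix an efficient exact or PAC learner. Let $\mathrm{Draw}(0)$ and $\mathrm{Draw}(1)$ be polynomial-time procedures that output random structures, independently on each call. All structures and gaps below have size bounded by a fixed polynomial in $N$.

Choose $S$ uniformly and run the learner for $t$ steps, with a polynomial size bound $n$ independent of $S$. Give a PAC learner $\epsilon=1/2$ and $\delta=1/3$. Label an instance by attaching an output of $\mathrm{Draw}(0)$ to each low value and an output of $\mathrm{Draw}(1)$ to each high value. Answer every equivalence query, and every request for an example, with a fresh batch. *Accept* if some hypothesis, submitted or output, exposes $S$.

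**Lemma 12.** *There is a polynomial $t=t(N)$ such that the experiment runs in polynomial time and the following hold for large $N$.*

*(a) If the labels are always legal answers for $\mathcal G_S$ with some fixed gap, the experiment accepts with probability at least $1/2$.*

*(b) If $\mathrm{Draw}(0)$ and $\mathrm{Draw}(1)$ have the same distribution, it accepts with probability $o(1)$.*

**Proof.** Batches and their labels have polynomial size. Let $t$ be the learner's time bound for examples or counterexamples of that size.

(a) With probability at least $2/3$, a PAC learner outputs a mapping that agrees with the goal on at least half of all batches. By Lemma 11, this mapping exposes $S$.

For an exact learner, the experiment is a legal teacher until a batch first fails to be a counterexample. Extend it to a legal teacher from that point on. With probability at least $2/3$, within $t$ steps either such a failure occurs or the learner outputs a correct mapping. A correct mapping exposes $S$, by Lemma 11. By the same lemma, the probability of a failure at a hypothesis that does not expose $S$ is at most $te^{-N}$.

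(b) The set of values that receive a structure is defined by $\beta_\emptyset$. Hence the learner's whole view is independent of $S$. Its hypotheses have at most $t^2$ cubes in total. A given set of at most $\sqrt N$ coordinates contains $S$ with probability at most $N^{-k/2}$, and $t^2N^{-k/2}=o(1)$. □

### 4.2 Core Labels

Let $U_0,U_1$ be simple graphs on $[N]$, with $N\ge2$. For a simple graph $W$ on $[N]$, define a structure $X(W)$ on $\{1,2,3\}\times[N]$ with binary relations $E_0,E_1,F$.

Its three *layers* carry the graphs $U_1,W,U_0$, in this order. Within a layer, $E_1$ relates adjacent vertices and $E_0$ relates distinct non-adjacent vertices. The relation $F$ contains all pairs from layer 1 to layer 2, from layer 2 to layer 3, and from layer 3 to layer 3.

**Lemma 13.** *If $U_0\not\cong U_1$, then $X(U_0)$ and $X(U_1)$ are cores, and $(X(U_0),X(U_1))$ is a gap.*

**Proof.** The layers are disjoint loop-free cliques of $E_0\cup E_1$, all of size $N$. So a homomorphism $X(W)\to X(W')$ maps each layer isomorphically onto a layer. The induced map on layers must preserve the edges $1\to2\to3\to3$. Conversely, layer isomorphisms that follow such a map form a homomorphism. There are three possible images of $(1,2,3)$:

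- $(1,2,3)$, available exactly when $W\cong W'$;
- $(2,3,3)$, available exactly when $W\cong U_0$ and $W'\cong U_1$;
- $(3,3,3)$, never available, because $U_1\not\cong U_0$.

Thus all endomorphisms of $X(U_0)$ and $X(U_1)$ are bijective. Moreover, $X(U_0)\to X(U_1)$ and $X(U_1)\not\to X(U_0)$. Connectivity is clear. □

The converse direction adapts the product-and-minimize method of [8, 10]. As in [9], the learner never evaluates its own hypothesis.

**Lemma 14.** *With core labels and an oracle for GI, tagged GLAV mappings have a polynomial-time exact learner and a polynomial-time Occam algorithm. Both use LAV hypotheses when the goal is LAV.*

The proof is in the Appendix.

**Proof of Theorem 9.** Suppose GI is in BPP. Amplify its algorithm, use it in Lemma 14, and enforce the time bound with a clock. This gives (2), and it gives (3) by Occam's razor [6].

Now suppose (2) or (3) holds. As in the interactive proof for graph non-isomorphism [13], let $\mathrm{Draw}(b)$ output $X(\pi U_b)$ for a fresh uniform permutation $\pi$ of $[N]$. The target schema consists of three ternary relations.

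If $U_0\not\cong U_1$, then by Lemma 13 the labels are the core labels of $\mathcal G_S$ for the gap $(X(U_0),X(U_1))$. The experiment accepts with probability at least $1/2$. If $U_0\cong U_1$, the two distributions coincide, and it accepts with probability $o(1)$. Repeating the experiment decides GI with bounded error. □

### 4.3 Arbitrary Labels

**Proof of Theorem 10.** If one-way functions exist, there is a pseudorandom generator $g:\{0,1\}^N\to\{0,1\}^{3N}$ [14]. By the standard hybrid argument, polynomially many independent outputs of $g$ are indistinguishable from uniform strings. We turn Naor's bit commitment [17] into a gap.

Choose $r\in\{0,1\}^{3N}$ uniformly. Let $A_0$ be the range of $g$, and let $A_1=A_0\oplus r$. These sets are disjoint with probability at least $1-2^{-N}$.

The usual gate-by-gate encoding of a circuit gives 3CNF formulas $\Phi_b(\mathbf z,\mathbf w_b)$, for $b=0,1$, such that $\Phi_b(z,\cdot)$ is satisfiable exactly when $z\in A_b$. The tuples $\mathbf w_0,\mathbf w_1$ are disjoint, and every clause of $\Phi_b$ mentions a variable of $\mathbf w_b$. Let $\gamma_1,\dots,\gamma_M$ be the clauses of $\Phi_0\wedge\Phi_1$.

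For a set $\Theta$ of variables and a partial assignment $z$, define a structure $\Psi(\Theta,z)$. It contains a directed $F$-path $e_1,\dots,e_M$. For each clause $\gamma_j$, with variables $v_1,v_2,v_3$, and each assignment $\alpha$ to these variables that satisfies $\gamma_j$ and is consistent with $z$, it also contains
$$\mathrm{Cl}(e_j,v_1^\alpha,v_2^\alpha,v_3^\alpha),\qquad\text{where } v^\alpha=\begin{cases}(v,\alpha(v))&\text{if }v\in\Theta,\\ v&\text{otherwise.}\end{cases}$$
Put $\mathrm{Hi}=\Psi(\emptyset,\emptyset)$ and $\mathrm{Lo}=\Psi(\text{all variables},\emptyset)$. For an assignment $z$ to $\mathbf z$, put
$$X_z=\mathrm{Lo}\sqcup\Psi(\mathbf w_1,z).$$

Forgetting truth values gives $\mathrm{Lo}\to X_z\to\mathrm{Hi}$, and $\mathrm{Hi}$ is connected. A homomorphism $\mathrm{Hi}\to\mathrm{Lo}$ would fix every $e_j$ and so yield a satisfying assignment of $\Phi_0\wedge\Phi_1$. Hence $(\mathrm{Lo},\mathrm{Hi})$ is a gap whenever $A_0\cap A_1=\emptyset$.

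If $z\in A_0$, choose $w$ satisfying $\Phi_0(z,w)$. Pairing each variable of $\mathbf z$ and $\mathbf w_0$ with its value maps $\Psi(\mathbf w_1,z)$ to $\mathrm{Lo}$. So $X_z$ is equivalent to $\mathrm{Lo}$.

If $z\in A_1$, choose $w$ satisfying $\Phi_1(z,w)$. Pairing each variable of $\mathbf w_1$ with its value maps $\mathrm{Hi}$ to $\Psi(\mathbf w_1,z)$. The facts needed for $\Phi_0$ are present because each of its clauses can be satisfied through a variable of $\mathbf w_0$. So $X_z$ is equivalent to $\mathrm{Hi}$.

Given a sequence of challenge strings, let each call of $\mathrm{Draw}$ consume the next string $y$. The call $\mathrm{Draw}(0)$ outputs $X_y$, and $\mathrm{Draw}(1)$ outputs $X_{y\oplus r}$. If the strings are independent outputs of $g$, Lemma 12(a) gives acceptance probability at least $(1-2^{-N})/2$. If they are uniform, Lemma 12(b) gives $o(1)$. This contradicts the pseudorandomness of $g$. □

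## 5 OTHER RELATED WORK

Konev, Lutz, Ozaki, and Wolter [15] proved query lower bounds for learning $\mathcal{EL}$ ontologies, whose rules can feed one another. Our goals have only source-to-target constraints. The PAC lower bounds for GAV mappings and conjunctive queries in [8, 9] concern learning without labeling queries.

Angluin and Kharitonov [4] used signatures to prevent a learner from forming useful membership queries. In Section 4 the learner can form useful queries but cannot interpret the answers.

GI is solvable in quasipolynomial time [5], and a recent preprint gives time $n^{o(\log n)}$ [18]. By Lemma 14, tagged mappings are therefore learnable from core labels in quasipolynomial time. GI is not known to be in BPP.

## 6 CONCLUDING REMARKS

Efficient exact learnability does not extend from GAV to GLAV mappings, and two known existential constraints are enough to destroy it. For LAV mappings over unrestricted schemas, an extension would require a randomized polynomial-time algorithm for GI if labels are cores. It would rule out one-way functions if labels are arbitrary.

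Three questions remain. We do not know whether learning general LAV mappings from core labels is harder than GI. By Lemma 14, a proof of this would have to use goals that are not tagged. The results of Section 4 do not cover chase labels, which reveal how the goal is written. Finally, Section 3 does not cover oracles that evaluate joins over a solution on the learner's behalf.

## 7 APPENDIX: PROOFS

**Proof of Claim 3.** (a) Let $J^*=\mathrm{chase}_{\Sigma_0}(K)$. Take homomorphisms $f:J^*\to J_0$ and $f':J_0\to J^*$, and put $e=f'\circ f$. Homomorphisms send hubs to hubs, and hubs separated by $e$ are separated by $f$.

The hubs of $J^*$ are the nodes $l_0$ of the flood and drain blocks. Each starts a unique maximal $F$-walk. For $i\in[2N]$, the node $l_i$ of this walk has exactly one $V$-successor, the $i$-th constant of the block's track. So $e$ preserves the track of a hub. If $K$ has a pair, every track has a drain block, and the first assertion follows.

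Now fix an open track $(c_1,\dots,c_{2N})$ and a proper pair $(d_0,d_1)$. For each $\mathbf w\in\{d_0,d_1\}^s$, choose a flood block with this track and with the values $\mathbf w$ for $w_1,\dots,w_s$.

Suppose $e$ sends its hub to a drain hub, necessarily of the same track. Then $q_1,\dots,q_h$ go to $h$ distinct nodes $p_i$, either all with $i\le N$ or all with $i>N$. Each of them has a $V$-successor in $P'$. For $i\le2N$, this means that $P(c_i)$ holds. Hence $|\mathrm{on}|\ge h$ or $|\mathrm{off}|\ge h-d=N/2$, contradicting openness.

So $e$ sends the hub to a flood hub, whose $F$-walk must spell the same $\mathbf w$. The $2^s$ chosen hubs therefore have distinct images.

(b) Fix one drain block. Every flood block maps into this block together with the copied $P'$-facts, as follows. Send $l_i$ to $l_i$ for $i\le2N$, and the rest of the $F$-path to $l$. If $|\mathrm{on}|\ge h$, send the $q_j$, in order, to $h$ nodes $p_i$ with $i\in\mathrm{on}$. Otherwise send them to $N/2$ nodes $p_{N+i}$ with $i\in\mathrm{off}$, followed by $p_{2N+1},\dots,p_{2N+d}$. Send each $y_j$ to the $V$-successor of the image of $q_j$.

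Thus the chase is equivalent to its part without flood blocks, which has $O(|K|+N^2)$ facts. □

**Proof of Claim 4.** In a light track, $\mathrm{on}$ is disjoint from $\mathrm{off}$, so $|\mathrm{on}|\le N/2$. It contains a class of $\sigma$ with probability at most
$$s\binom{N/2}{s}\Big/\binom Ns\le s2^{-s}.$$

A decisive track always fires, because a set that misses at most $s-1$ points contains one of the $s$ classes. So the default is correct if $K$ has a decisive track. It is also correct if $K$ has no proper pair, since the $T$-facts are then exactly those given by loops.

In the remaining case, either some track is open and $L\ge2^s$, which makes the bound trivial, or all tracks are light. In the latter case there are at most $L$ tracks, and a union bound applies. □

**Proof of Claim 5.** For $X,Y\subseteq[N]$, let $K(X,Y)$ consist of a directed $E$-path on $2N$ nodes with $\mathrm{on}=X$ and $\mathrm{off}=Y$, together with $B(d_0,d_1)$ and $B(d_1,d_0)$ on two further values.

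For each $Z\subseteq[N]$ of size $s-1$, let $I_Z=K([N]\setminus Z,\emptyset)$. Its track is decisive, so its label contains $T(d_0)$ for every $\sigma$. If $T(d_0)\notin\mathrm{chase}_{\mathcal H}(I_Z)$ for some $Z$, take $K_{\mathcal H}=I_Z$.

Otherwise every $Z$ is *served* by some head atom $T(x)$ of $\mathcal H$, meaning that the corresponding body maps to $I_Z$ with $x\mapsto d_0$. If the sets served by an atom have a union of size at most $N/2$, their number is at most
$$\binom{N/2}{s-1}\le2^{-(s-1)}\binom N{s-1}.$$
There are fewer than $2^{s-1}$ atoms. Hence, for some atom, the union $Y$ of the served sets has more than $N/2$ elements.

Let $K_{\mathcal H}$ be the disjoint union of $K([N]\setminus Y,Y)$ and a directed $E$-path on $2N-1$ nodes, all in $P$. It has exactly one track, and that track is light.

The body of the chosen atom maps to $K_{\mathcal H}$ with $x\mapsto d_0$. To see this, take its homomorphism to one served $I_Z$ and treat its components separately.

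- A component mapped into $\{d_0,d_1\}$ keeps its map.
- A component whose image omits a node of the path can be mapped to the shorter path.
- A component whose image covers the path has only one possible map to it, since two maps of a connected graph to a directed path differ by a translation. This map works for every served $Z$, so its $P$-atoms land in $[N]\setminus Y$.

Thus $T(d_0)\in\mathrm{chase}_{\mathcal H}(K_{\mathcal H})$. The true label contains $T(d_0)$ only if the light track fires, which has probability at most $s2^{-s}$. □

**Proof of Proposition 6.** Let $\Lambda$ be the head asserting a directed $C$-cycle of length 10. Let $\Lambda'$ assert three directed $C$-cycles, of lengths 2, 3, and 5. Both are cores on ten nulls, in which each null has exactly one outgoing fact, and $\Lambda\to\Lambda'$. In $\mathcal G_\sigma$, replace every head $T(\cdot)$ by $\Lambda'$, and add a constraint with body $\varphi$ and head $\Lambda$.

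Let $J_0$ be the core for $\Sigma_0$, taken as a retract of the chase. Its relation $C$ is acyclic, and each of its components has a fact outside $C$. Hence the core label is $J_0$ together with $\Lambda$, $\Lambda'$, or neither.

The label can depend on $\sigma$ only if $K$ has a proper pair, a track, no $B$-loop, and no decisive track. For such $K$, let the default be $\Lambda$. As in Claim 4, the default is wrong with probability at most $Ls2^{-s}$.

To store such a label, the teacher selects one outgoing $C$-fact for each of the $L$ hubs and ten cycle nulls. It reserves $L+10$ *slots*, each consisting of a null name and a row of $C$. It assigns the slots to these nulls and their selected facts by a uniformly random bijection. Everything else is laid out independently of $\sigma$ and of this bijection.

Call a probe a *hit* if it returns a cycle fact. The row counts, and the results of all probes that are not hits, are the same under $\Lambda$ and $\Lambda'$. Only a probe addressed to a slot can be a hit. A probe that is not a hit discloses the slot of at most one hub, because hubs share no facts with constants and every block has only one hub. So after at most $L/2$ probes without a hit, the next probe hits with probability at most $20/L$.

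In the ideal run, let $q$ be the number of probes to this label, and let $\chi$ indicate that one of them hits. Separating first hits in this early phase from later ones, which require $q>L/2$, gives
$$\mathbb E[L\chi]\le20\,\mathbb E[q]+2\,\mathbb E[q].$$

Claim 5 needs one change. The label of $I_Z$ is independent of $\sigma$, and we return $I_Z$ if $\mathcal H$ is wrong on it. If $\mathcal H$ is right on every $I_Z$, then all $C$-facts of $\mathrm{chase}_{\mathcal H}(I_Z)$ are on nulls. The image of the 2-cycle therefore lies in one block, and we say that the constraint of this block serves $Z$.

The same counting and mapping argument yields an instance $K_{\mathcal H}$ whose chase under $\mathcal H$ has a closed $C$-walk of length 2. The true label has no such walk unless the light track fires.

The ideal run is independent of $\sigma$. Summing over its labels and equivalence queries, the probability of a departure is at most $22Qs2^{-s}<1/4$. The proof concludes as for Theorem 2. □

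**Proof of Lemma 14.** Write $\lambda(I)$ for the core label of $I$. A *shape* is a connected component of some $\lambda(I)^c$. Every shape is the core of a connected component of a head of the goal, with the tag removed. So there are at most $n$ shapes up to isomorphism, each of size at most $n$. Isomorphism of relational structures reduces to GI [16], so shapes can be compared.

Call a pointed instance $(K,d)$ *$Y$-positive* if $Y\to\lambda(K)^d$. A *$Y$-body* is the body, pointed at its tag, of a goal constraint with head $X[x]$ such that $Y\to X$. Since $Y$ is connected, $(K,d)$ is $Y$-positive exactly when some $Y$-body maps to it.

The learner uses the following test.

> If $Y$ is a component of $\lambda(I)^c$ and $(K,d)\to(I,c)$, then $(K,d)$ is $Y$-positive exactly when $\lambda(K)^d$ has a component isomorphic to $Y$.

Indeed, suppose $Y$ maps to a component $Y'$ of $\lambda(K)^d$. Then $Y'$ maps to a component $Y''$ of $\lambda(I)^c$. Since $\lambda(I)^c$ is a core, $Y''=Y$. So $Y$ and $Y'$ are equivalent cores, and hence isomorphic. The other direction is immediate.

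For each shape $Y$ seen so far, the learner keeps a list of minimal $Y$-positive pointed instances. For each entry $(K,d)$, its hypothesis has a constraint with body $K$ and head $Y[d]$, where values are read as variables. The goal implies this hypothesis.

To *process* an instance $I$, the learner does the following for every $c$ and every component $Y$ of $\lambda(I)^c$.

1. For each entry $(K,d)$ of the list for $Y$, test the direct product $(K\times I,(d,c))$. If it is $Y$-positive, replace the entry by a minimal $Y$-positive subinstance of the product, with its values renamed.
2. If no product was $Y$-positive, append a minimal $Y$-positive subinstance of $(I,c)$.

Minimal subinstances are found by deleting facts one at a time. Every tested instance maps to $(I,c)$, so the test above applies.

By minimality, each entry is a homomorphic image of a $Y$-body. It therefore has at most $n$ facts and values, and just one fact if the goal is LAV. Hence processing takes polynomial time.

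A replacement maps to the old entry by projection. This map is onto the facts, because the old entry is minimal. So the replacement is isomorphic to the old entry or has more values.

No $Y$-body maps to two entries of the list for $Y$. Replacement preserves this property. Appending does too, since a body that mapped to both $(I,c)$ and an old entry would map to their product. Each list thus has at most $n$ entries, and up to isomorphism there are at most $n^3$ changes in all.

After $I$ is processed, for every $c$ and every component $Y$ of $\lambda(I)^c$, some entry for $Y$ maps to $(I,c)$. Later replacements preserve this, so the hypothesis agrees with the goal on $I$ from then on. Every counterexample therefore causes a change, and $n^3+1$ equivalence queries suffice.

Finally, processing each instance of a sample once gives a fitting hypothesis whose size is polynomial in $n$, independently of the sample. This is the required Occam algorithm. □
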